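# The Optimal Ordering Probability for Cross Validation in Compressed Sensing with Arbitrary Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross validation (CV) in compressed sensing uses held-out measurements to decide which reconstruction is closest to the signal. Under impulse noise, Gurjarpadhye, Bhatnagar and Rajwade approximated the probability that the $\ell_1$ CV error orders two reconstructions correctly, assuming very large impulses and many held-out measurements. We first remove both assumptions, obtaining an exponential bound with a sharp constant. We then determine the best asymptotic ordering probability of any rule, for every noise law. One rule attains it without knowing the law, whereas $\ell_1$ CV is strictly worse for every law. If a fraction $1-\alpha$ of the measurements carries arbitrary impulses, the optimal worst-case information per measurement is asymptotic to $\alpha^2\log(1/\alpha)/\pi^2$ as $\alpha\to0$. Every convex Lipschitz loss, including $\ell_1$ and Huber's, obtains only $O(\alpha^2)$. We also extend the optimal rule to many reconstructions.

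**Key:** Compressed sensing, Cross validation, Impulse noise, Fisher information

## I. Introduction

Compressed sensing recovers a signal $x\in\mathbb R^N$ from $m\ll N$ noisy linear measurements. Recovery algorithms such as the Lasso depend on a parameter whose best value is unknown. Boufounos, Duarte and Baraniuk [2] proposed holding out some measurements and comparing reconstructions by their residuals on them. Ward [3] justified the $\ell_2$ CV error without noise. Zhang et al. [4] gave a normal approximation to the probability that it orders two reconstructions correctly under Gaussian noise.

The closest work is that of Gurjarpadhye, Bhatnagar and Rajwade [1], who use the $\ell_1$ CV error to resist impulses. Their Theorem 2 puts the ordering probability at $F(\varrho)$. Here $F$ is the standard normal distribution function, and $\varrho$ is the ratio of the mean to the standard deviation of the difference of the CV errors. The impulse magnitudes are assumed Gaussian and much larger than all other quantities, and the approximation error is not bounded.

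Related work on robust tuning includes a hold-out oracle inequality for the Huber excess risk [5] and error estimates for particular M-estimators [6], [7]. For regression in dimension $d$ with a fraction $\alpha$ of bounded noise entries, [8] obtains the optimal squared error $d/(\alpha^2n)$. Recent work [9] gives finite-sample adaptive regression for symmetric log-concave mixtures, and a barrier for convex M-estimators. These results do not determine how reliably two given reconstructions can be ordered.

We turn Theorem 2 of [1] into a finite-sample inequality (Theorem 1). We then replace its ordering probability by the best possible one, for each noise law (Theorem 2) and in the worst case over impulses (Theorem 3). Theorem 4 treats many reconstructions.

Several ingredients are borrowed. Our rule uses a one-step correction with an estimated score, as in adaptive estimation [10], score matching [11] and the debiased Lasso [12]. Screening candidates and then fitting their convex hull follows [13]. The information minimization in Theorem 3 is Mallows' problem [14], whose rare-impulse limit is studied in [15]. We need the opposite limit, which to our knowledge has not been computed. Fourier methods for additive contamination appear in [16], [17].

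## II. Problem Formulation and Motivation

Write $n=m_{cv}$ for the number of held-out measurements. After multiplying those of [1] by $\sqrt m$, they are

$$y_i=\langle a_i,x\rangle+\eta_i,\qquad i=1,\dots,n,$$

where all $a_i\sim\mathcal N(0,I_N)$ and $\eta_i\sim P$ are independent. The law $P$ is arbitrary. We condition on the training data, so the reconstructions $c_1,\dots,c_K$, called candidates, are fixed. Their recovery errors are $\varepsilon_k=\|x-c_k\|_2$. The $\ell_1$ CV error is $L(c)=\sum_i|y_i-\langle a_i,c\rangle|$. A *rule* is any possibly randomized function of the candidates and the pairs $(a_i,y_i)$.

Let $Z$ denote an independent standard normal variable and $\phi_v$ the $\mathcal N(0,v)$ density. For $0\le b<1$ and $\sigma\ge0$, let $\mathcal P(b,\sigma)$ consist of the laws of $\sigma Z+\zeta$ with $\Pr(\zeta=0)\ge\alpha:=1-b$. Put $\tau_k=(\varepsilon_k^2+\sigma^2)^{1/2}$. The setting of [1] corresponds to the *large-impulse regime*: $\zeta$ is symmetric and nonzero with probability $b$, and its nonzero magnitude tends to infinity in probability as $n\to\infty$.

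For distinct candidates $c_p,c_q$, define

$$\bar c=\frac{c_p+c_q}2,\quad r=\frac{\|c_q-c_p\|}2,\quad u=\frac{c_q-c_p}{2r},\quad \theta=\langle x-\bar c,u\rangle=\frac{\varepsilon_p^2-\varepsilon_q^2}{4r}.$$

For one measurement,

$$y-\langle a,\bar c\rangle=\theta g+z,\qquad g=\langle a,u\rangle,\quad z=\eta+\langle a,x-\bar c-\theta u\rangle, \tag{1}$$

and $g$ and $z$ are independent. Ordering the candidates therefore means finding the sign of a regression slope. The noise in this regression is $P$ smoothed by the rest of the recovery error.

This motivates the following quantity. For $v\ge0$, put $P^v=P*\mathcal N(0,v)$ and

$$V(v)=\inf\Big\{\frac{\int\psi^2\,dP^v}{(\int\psi'\,dP^v)^2}:\ \psi\in C_c^1(\mathbb R),\ \int\psi'\,dP^v>0\Big\}. \tag{2}$$

It is the reciprocal of the Fisher information of $P^v$.

To cover growing impulses, we allow laws $P_n$ that depend on $n$. We write $P_n\to P$ for vague convergence to a nonzero measure of mass at most one, and define $V$ by (2) for this limit. In the large-impulse regime, $P=\alpha\mathcal N(0,\sigma^2)$ and $V(v)=(\sigma^2+v)/\alpha$.

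**Score CV.** Fix a sequence $(\psi_j)$ dense in the unit ball of $C_c^1(\mathbb R)$ for the norm $\max(\|\psi\|_\infty,\|\psi'\|_\infty)$. Given a centre $\bar x$ and an integer $J$, compute

$$R_i=y_i-\langle a_i,\bar x\rangle,\qquad s_j=\frac1n\sum_i\psi_j(R_i)^2,\qquad t_j=\frac1n\sum_i\psi_j'(R_i).$$

Among $j\le J$ with $t_j\ge1/J$, choose the first that minimizes $s_j/t_j^2$, and call the minimum $\hat V$. Set

$$\tilde x=\bar x+\frac1{nt_j}\sum_i\psi_j(R_i)a_i, \tag{3}$$

or $\tilde x=\bar x$ if no index qualifies. Rank the candidates by their distance to $\tilde x$. For two candidates we take $\bar x=\bar c$ and $J=\lceil n^{1/4}\rceil$. The rule uses no knowledge of the noise.

## III. Theoretical Results

Lemma 1 and Theorem 1 concern $\ell_1$ CV at any sample size. Lemmas 2 and 3 then provide the upper and lower bounds for Theorems 2–4.

Define $H(s)=E(|\eta+sZ|-|\eta|)$, which is finite for every $P$. Differentiation gives

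$$H'(s)=\sqrt{2/\pi}\;E\,e^{-\eta^2/(2s^2)},\qquad s>0, \tag{4}$$

so $H$ is convex and strictly increasing.

**Lemma 1:** Let $\varepsilon_p>\varepsilon_q$ and $D=|y-\langle a,c_p\rangle|-|y-\langle a,c_q\rangle|$. Its mean is $\mu=H(\varepsilon_p)-H(\varepsilon_q)$, and for some $\lambda>0$,
$$E e^{-\lambda D}\le\exp\Big(-\frac{\mu^2}{2\|c_p-c_q\|^2}\Big).\qquad\blacksquare$$

**Theorem 1:** Let $\varepsilon_p>\varepsilon_q$. For every $n\ge1$ and every $P$,

$$\Pr\{L(c_p)\le L(c_q)\}\le\exp\Big(-\frac{n\,(H(\varepsilon_p)-H(\varepsilon_q))^2}{2\|c_p-c_q\|^2}\Big). \tag{5}$$

For $P\in\mathcal P(b,\sigma)$, this probability is at most

$$\exp\Big(-\frac{n\,\alpha^2(\tau_p-\tau_q)^2}{\pi\|c_p-c_q\|^2}\Big), \tag{6}$$

and $\pi$ cannot be replaced by a smaller constant. $\blacksquare$

The bound does not involve the size or shape of the impulses. Suppose $\gamma=\alpha^{-1}\sqrt{\pi\log(K/\delta)/n}<1$. A union bound and $\|c_p-c_q\|\le\tau_p+\tau_q$ show that the $\ell_1$ CV choice satisfies $\tau_{\hat k}\le\frac{1+\gamma}{1-\gamma}\min_k\tau_k$ with probability at least $1-\delta$.

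From now on $n\to\infty$, and $N$, $x$ and the candidates may depend on $n$.

**Lemma 2:** Let $P_n\to P$ and $J\to\infty$. Let $\bar x$ be deterministic, and write $x-\bar x=de$ with $\|e\|=1$, $d\ge0$ and $d^2\to v$. With probability tending to one,
$$\tilde x-x=\kappa e+\sqrt{\hat V/n}\;\Gamma,$$
where $\Gamma$ is standard Gaussian on $e^\perp$, $\kappa=O_P(J^{3/2}n^{-1/2})$ and $\hat V\le V(v)+o_P(1)$. $\blacksquare$

**Lemma 3:** Fix $P$ and $v>0$. Let $U,W$ be orthogonal subspaces with $\dim W/n\to\infty$. There are a random $w\in W$, with $\|w\|^2\to v$ in probability, and a randomized map with the following property. For every $s\in U$, the map turns the *reduced data*
$$(\mathrm{proj}_Ua_i,\ \langle a_i,s\rangle+z_i)_{i\le n},\qquad z_i\sim P^v\text{ independent},$$
into data whose law is within $e^{-n/2}$ in total variation of the held-out data for $x=s+w$. $\blacksquare$

The normal approximation of [1] has a nontrivial limit when $\theta$ is of order $n^{-1/2}$. For $h,v>0$, we call a sequence of two-candidate problems an *$(h,v)$-sequence* if $\sqrt n|\theta|\to h$ and $\|x-\bar c\|^2\to v$.

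**Theorem 2:** Let $\varrho_*=h/\sqrt{V(v)}$.

(a) If $P_n\to P$, score CV orders the candidates correctly with probability at least $F(\varrho_*)-o(1)$ along every $(h,v)$-sequence.

(b) Fix $P$ and let $N/n\to\infty$. For any distinct candidates and any rule, even one that knows $P$, $h$ and $v$, there is an $(h,v)$-sequence on which the rule is correct with probability at most $F(\varrho_*)+o(1)$.

(c) Fix $P$ and $r$. Along every $(h,v)$-sequence, the probability that $\ell_1$ CV is correct tends to $F(\varrho_1)$, where $\varrho_1<\varrho_*$. $\blacksquare$

The number $\varrho_1$ is the limit of the ratio that [1] approximates. Since $h^2\sim n\theta^2$, squared ratios of such numbers compare the measurements needed for the same confidence. In the large-impulse regime, $\varrho_*^2=h^2\alpha/(\sigma^2+v)$. For close candidates, the proof of Theorem 1 shows that $\ell_1$ CV has $2\alpha^2/\pi$ in place of $\alpha$. It thus needs $\pi/(2\alpha)$ times as many measurements.

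Large impulses are easy to recognize. The next theorem shows that the gain remains unbounded when the impulse law is chosen to be as harmful as possible. Write $I(f)=\int f'^2/f$ and

$$I_b=\inf\{I(Q*\phi_1):\ Q\text{ a probability law},\ Q(\{0\})\ge\alpha\}.$$

**Theorem 3:** Put $G(t)=F\big(h\sqrt{t/(\sigma^2+v)}\big)$.

(a) Along every $(h,v)$-sequence, score CV is correct with probability at least $G(I_b)-o(1)$, uniformly over $\mathcal P(b,\sigma)$. If $N/n\to\infty$, no rule has this guarantee with a larger constant in place of $I_b$.

(b) As $b\to1$,
$$I_b=(1+o(1))\,\frac{\alpha^2\log(1/\alpha)}{\pi^2}.$$

(c) Fix $b>0$, $r$ and a nonconstant convex Lipschitz loss $\ell$. In the large-impulse regime, comparing the sums $\sum_i\ell(y_i-\langle a_i,c\rangle)$ is correct with probability at most $G(2\alpha^2/(\pi b))+o(1)$ along every $(h,v)$-sequence. $\blacksquare$

In the worst case, every such loss therefore needs at least $(1-o(1))\log(1/\alpha)/(2\pi)$ times as many measurements as score CV. This does not conflict with the optimal $\alpha^{-2}$ dependence in [8], whose noise class is larger.

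Finally, let $K\to\infty$ and $\omega=n/\log K\to\infty$. We choose the centre from the first $n_1=\lceil n/\sqrt\omega\rceil$ measurements:

1. Find the candidate $c_{k_0}$ with the least $\ell_1$ CV error on these measurements.
2. Retain the candidates within distance $\rho=\omega^{1/8}$ of $c_{k_0}$.
3. Let $\bar x$ minimize the same error over their convex hull $\mathcal C$. This is a linear program.

We then compute (3) from the remaining measurements with $J=\lceil(\log K)^{1/4}\rceil$, and return the retained candidate closest to $\tilde x$.

Fix $\varepsilon>0$, unknown to the rule, and consider problems with $\varepsilon_*:=\min_k\varepsilon_k\le\varepsilon$. The *regret* is $\varepsilon_{\hat k}^2-\varepsilon_*^2$. Put

$$\Delta(C)=\sqrt{\frac{8C\log K}{n}},\qquad C_*=\sup_{0\le v\le\varepsilon^2}(\varepsilon^2-v)V(v).$$

For a nonconstant Lipschitz loss $\ell$, convex or not, write $\ell_s=\ell*\phi_s$ and

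$$S=E\,\mathrm{Var}\big(\ell(\eta+\varepsilon Z)\mid\eta\big),\qquad \beta=E\,\ell_{\varepsilon^2}''(\eta),\qquad C_\ell=S/\beta^2\in(0,\infty].$$

**Theorem 4:** The following regret bounds hold with probability tending to one.

(a) If $P_n\to P$ and $C>C_*$, score CV has regret at most $\Delta(C)$ on every sequence of problems.

(b) If $P$ is fixed, $N/n\to\infty$ and $0<C<C_*$, every rule has regret at least $\Delta(C)$ on some sequence of problems.

(c) If $P$ is fixed, $N\ge K$ and $0<C<C_\ell$, minimizing the CV error with loss $\ell$ has regret at least $\Delta(C)$ on some sequence of problems. Moreover,
$$C_\ell\ge\int_0^{\varepsilon^2}V(v)\,dv\ge C_*+\frac{\varepsilon^4}4.\qquad\blacksquare$$

Thus the optimal constant is the area of the largest rectangle under the graph of $V$. A Lipschitz loss pays at least the whole area, even if it is tailored to $P$. For example, with $\sigma=0$ and growing impulses, $C_{\ell_1}$ tends to $\varepsilon^4(\pi/2-\alpha)/\alpha^2$, while the limiting law has $C_*=\varepsilon^4/(4\alpha)$. The ratio $2\pi/\alpha-4$ is about $3$ at the rate $b=0.1$ used in [1], and is unbounded as $b\to1$.

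## IV. Proofs

**Remark 1:** We use two classical facts.

- The infimum (2) equals $1/I(f)$ if $P^v$ has an absolutely continuous density $f$, and equals zero otherwise [18, Ch. 4, Thm. 4.2]. By homogeneity this also holds for nonzero measures of mass below one. Truncating $\psi$ gives
$$\Big(\int\psi'f\Big)^2\le I(f)\int\psi^2f \tag{7}$$
for all $\psi\in C^1\cap L^2(f)$ with bounded derivative.
- Reciprocal Fisher information is superadditive under convolution [19]. Hence $V(v+s)\ge V(v)+s$ for $v,s\ge0$.

**Remark 2:** Let $D$ be the difference of a fixed Lipschitz loss at the two residuals, with $r$ fixed. Then $|D|$ is at most a constant times $|g|$. If $\mathrm{Var}\,D$ stays away from zero, the Berry–Esseen theorem gives
$$\Pr\Big(\sum_iD_i>0\Big)=F\big(\sqrt n\,ED/\sqrt{\mathrm{Var}\,D}\big)+o(1),$$
and ties have vanishing probability. When analysing a given $(h,v)$-sequence, we label the candidates so that $\theta>0$.

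### A. Proof of Lemma 1

The formula for $\mu$ follows from the definition of $H$. By (1),
$$D=|z+(\theta+r)g|-|z+(\theta-r)g|,\qquad |D|\le2r|g|.$$
We have $\frac12(|z+s|+|z-s|)=\max(|z|,|s|)$. Since $\theta>0$, averaging over the sign of $g$ gives
$$E[D\mid z,|g|]=\max(|z|,(\theta+r)|g|)-\max(|z|,|\theta-r||g|)\ge0.$$
Convexity of the exponential on $[-2r|g|,2r|g|]$ gives
$$e^{-\lambda D}\le\cosh(2r\lambda g)-D\,\frac{\sinh(2r\lambda g)}{2rg}.$$
The last fraction depends only on $|g|$ and is at least $\lambda$. Therefore $Ee^{-\lambda D}\le e^{2r^2\lambda^2}-\lambda\mu$.

Let $t$ solve $te^t=\mu^2/(4r^2)$. Since $0<\mu\le2r$, we have $0<t<1$. For $\lambda=\sqrt t/(2r)$, the bound equals $(1-t)e^{t/2}$. Finally,
$$-\log(1-t)-\frac t2=\frac t2+\sum_{k\ge2}\frac{t^k}k\ge\sum_{k\ge1}\frac{t^k}{2(k-1)!}=\frac{te^t}2=\frac{\mu^2}{8r^2}.\qquad\blacksquare$$

### B. Proof of Theorem 1

Markov's inequality for $e^{-\lambda\sum_iD_i}$ gives (5). For $P\in\mathcal P(b,\sigma)$, restricting (4) to $\zeta=0$ gives
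$$H'(s)\ge\alpha\sqrt{2/\pi}\;\frac{s}{\sqrt{s^2+\sigma^2}}.$$
Integrating, $\mu\ge\alpha\sqrt{2/\pi}\,(\tau_p-\tau_q)$, which proves (6).

For sharpness, take an $(h,v)$-sequence with fixed $r$ in the large-impulse regime. The impulses contribute $o(1)$ to (4), locally uniformly in $s$. Hence
$$\mu\sim\alpha\sqrt{2/\pi}\,(\tau_p-\tau_q)\sim\alpha\sqrt{2/\pi}\,\frac{2r\theta}{\sqrt{\sigma^2+v+r^2}}.$$
Also $|D|=2r|g|$ whenever $|z|>(\theta+r)|g|$, and the density of $z$ is at most $(2\pi v)^{-1/2}+o(1)$. Thus $\mathrm{Var}\,D=4r^2(1-O(r))+o(1)$.

By Remark 2, the error probability is $F(-\varrho)+o(1)$, where $\exp(-\varrho^2/2)$ is the bound (6) raised to the power $1+O(r)+o(1)$. Now take $r$ small and then $h$ large, and use $\log F(-\varrho)\sim-\varrho^2/2$. $\blacksquare$

### C. Proof of Lemma 2

Write $a_i=\xi_ie+a_i^\perp$, so that $R_i=d\xi_i+\eta_i$. The law of $R_i$ converges vaguely to $P^v$.

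Given $\gamma>0$, density provides an index $j_0$ with $\int\psi_{j_0}'dP^v>0$ whose ratio in (2) is below $V(v)+\gamma$. By Chebyshev's inequality, $s_{j_0}$ and $t_{j_0}$ converge in probability to the corresponding integrals. With probability tending to one, $j_0$ therefore qualifies and $\hat V\le V(v)+\gamma$.

The chosen index $j$ depends only on the residuals, which are independent of the $a_i^\perp$. Conditioning on the residuals gives $\sum_i\psi_j(R_i)a_i^\perp=\sqrt{ns_j}\,\Gamma$. This proves the decomposition, with
$$\kappa=\frac{T_j}{t_j},\qquad T_j=\frac1n\sum_i\big(\xi_i\psi_j(R_i)-d\,\psi_j'(R_i)\big).$$
For each fixed $j$, Gaussian integration by parts shows that the summands are centred. Their second moments are at most $(1+d)^2$. Hence $E\max_{j\le J}T_j^2\le J(1+d)^2/n$. Since the chosen $t_j$ is at least $1/J$, the bound on $\kappa$ follows. $\blacksquare$

### D. Proof of Lemma 3

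Let $M=\dim W$, which exceeds $4n$ for large $n$. Put $v'=v(1-2\sqrt{n/M})^{-2}$ and take $w\sim\mathcal N(0,(v'/M)I_W)$. Then $\|w\|^2\to v$ in probability.

Let $B$ be the $n\times M$ matrix of coordinates of the $a_i$ in an orthonormal basis of $W$. Given the $a_i$, the vector $(\langle a_i,w\rangle)_i$ is $\mathcal N(0,\Sigma)$ with $\Sigma=v'BB^\top/M$. The least singular value of $B$ is below $\sqrt M-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [20, Thm. II.13]. So $\Sigma\succeq vI_n$ except with probability $e^{-n/2}$.

The map draws the missing components of the $a_i$ and computes $\Sigma$. If $\Sigma\succeq vI_n$, it adds a fresh $\mathcal N(0,\Sigma-vI_n)$ vector to the reduced responses. On this event, the result has exactly the required conditional law. $\blacksquare$

### E. Proof of Theorem 2

(a) The ordering is correct if $\langle\tilde x-\bar c,u\rangle>0$. In Lemma 2 we have $\langle e,u\rangle=\theta/d$, so
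$$\sqrt n\,\langle\tilde x-\bar c,u\rangle=\sqrt n\,\theta\,(1+\kappa/d)+\sqrt{\hat V}\,\langle\Gamma,u\rangle.$$
Since $\kappa=O_P(n^{-1/8})$, the first term tends to $h$. For $0<t<\varrho_*$, the sum is thus positive whenever $\langle\Gamma,u\rangle>-t$, outside an event of probability $o(1)$. The variable $\langle\Gamma,u\rangle$ is centred normal with variance at most one. Let $t\uparrow\varrho_*$.

(b) Translate so that $\bar c=0$. Apply Lemma 3 with $U=\mathrm{span}(u)$, $W=U^\perp$ and $s=\pm hu/\sqrt n$, the sign being uniform. Write $f=P*\phi_v$. A reduced observation has density $\phi_1(g)f(y-\theta g)$. Its square root is continuously differentiable in $\theta$, and its Fisher information is the constant $1/V(v)$.

Local asymptotic normality [21, Lemma 7.6, Thm. 7.2] shows that the two log likelihood ratios against $\theta=0$ are $\pm\varrho_*X_n-\varrho_*^2/2+o_P(1)$, with $X_n$ asymptotically standard normal under $\theta=0$. By Le Cam's third lemma, $X_n$ tends to $\mathcal N(\pm\varrho_*,1)$ under the two alternatives. The likelihood ratio test maximizes the average success probability, which therefore tends to $F(\varrho_*)$.

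By Lemma 3, any rule has success probability at most $F(\varrho_*)+o(1)$ on average over $w$ and the sign. This remains true after conditioning on $|\|w\|^2-v|\le\gamma_n$, if $\gamma_n\to0$ slowly enough. For each $n$, choose a realization with no more than the average success probability.

(c) Put $D_0(z,g)=|z+rg|-|z-rg|$, with $z\sim f$. Along the sequence,
$$\mathrm{Var}\,D\to ED_0^2>0,\qquad \frac{ED}{\theta}\to\beta_0=\frac{2rH'(\sqrt{v+r^2})}{\sqrt{v+r^2}}>0.$$
Remark 2 gives $\varrho_1=h\beta_0/\sqrt{ED_0^2}$.

Taking $z$ to have exactly the density $f$ shows that $\beta_0$ is the derivative at zero of $\theta\mapsto\iint D_0(y,g)f(y-\theta g)\phi_1(g)\,dy\,dg$. Since $f'\in L^1$ and $|D_0|\le2r|g|$, we may differentiate under the integral:
$$\beta_0=-E\big[D_0(z,g)\,g\,f'(z)/f(z)\big].$$
Cauchy–Schwarz gives $\beta_0^2\le ED_0^2/V(v)$. Equality would make $D_0$ a nonzero multiple of $gf'(z)/f(z)$. This is impossible, because $|D_0(z,g)|\le2|z|$ for every $g$. $\blacksquare$

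### F. Proof of Theorem 3

(a) Take any sequence in $\mathcal P(b,\sigma)$. Along a subsequence, the laws of $\zeta$ converge vaguely to a measure $Q$ with $Q(\{0\})\ge\alpha$. The limit satisfies $1/V(v)=I(Q*\phi_{\sigma^2+v})$.

Complete $Q$ to a probability law by adding $(1-Q(\mathbb R))\mathcal N(0,s)$. Scaling and the inequality $I(f_1+f_2)\le I(f_1)+I(f_2)$ give
$$\frac{I_b}{\sigma^2+v}\le\frac1{V(v)}+\frac1s.$$
Let $s\to\infty$ and apply Theorem 2(a). As the sequence was arbitrary, the bound is uniform. For the converse, scale a law that nearly attains $I_b$ by $\sqrt{\sigma^2+v}$, use it as the law of $\zeta$, and apply Theorem 2(b).

(b) Write $\Lambda=\log(1/\alpha)$ and fix $\gamma\in(0,1)$.

*Lower bound.* Let $f=Q*\phi_1$ with $Q(\{0\})\ge\alpha$, and put $I=I(f)$. We may assume $I\le\alpha^2\Lambda$. Note that $\|f\|_\infty\le\frac12\int|f'|\le\frac12\sqrt I$. With $T^2=\gamma\Lambda\ge1$, define
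$$k(\xi)=(1-\xi/T)_+\,e^{\xi^2/2},\qquad \psi(t)=\frac2T\int_0^\infty k(\xi)\frac{\sin\xi t}{\xi}\,d\xi.$$
Gaussian smoothing of $\psi'$ gives the Fejér kernel:
$$(\psi'*\phi_1)(t)=\frac2T\int_0^T(1-\xi/T)\cos\xi t\,d\xi=\Big(\frac{\sin(Tt/2)}{Tt/2}\Big)^2.$$
It is nonnegative and equals one at zero. Hence $\int\psi'f=\int\psi'*\phi_1\,dQ\ge\alpha$.

Replacing $k$ by $1$ in the definition of $\psi$ gives $(\pi/T)\operatorname{sign}(t)$. We have $|k(\xi)-1|\le2\xi$ on $[0,1]$ and $|k(\xi)-1|\le e^{T^2/2}$ everywhere. Plancherel's theorem therefore gives
$$\Big\|\psi-\frac\pi T\operatorname{sign}\Big\|_{L^2(\mathbb R)}^2=\frac{4\pi}{T^2}\int_0^\infty\frac{(k(\xi)-1)^2}{\xi^2}\,d\xi\le\frac{20\pi e^{T^2}}{T^2}.$$
By (7), the triangle inequality in $L^2(f)$ and the bound on $\|f\|_\infty$,
$$\alpha\le\frac{\sqrt I}{T}\big(\pi+6e^{T^2/2}I^{1/4}\big).$$
Here $e^{T^2/2}I^{1/4}\le\alpha^{(1-\gamma)/2}\Lambda^{1/4}\to0$. Thus $I_b\ge(\gamma-o(1))\alpha^2\Lambda/\pi^2$.

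*Upper bound.* We hide the atom by replacing a piece of a wide Laplace density with a fine lattice. Now set
$$T=\frac{\sqrt\Lambda}\gamma,\qquad\lambda=\frac{\alpha T}{\pi\gamma^2},\qquad q(t)=\frac\lambda2e^{-\lambda|t|},\qquad \chi(t)=e^{-(1-\gamma)t^2/(2\gamma)},$$
$$\nu=\frac\alpha\gamma\sum_{j\in\mathbb Z}\chi(2\pi j/T)\,\delta_{2\pi j/T}-\frac{\gamma\lambda}2\chi(t)\,dt.$$
Since $\lambda\to0$, we have $\sup_t\chi(t)e^{\lambda|t|}\to1$. For small $\alpha$, the measure $Q_0=q\,dt+\nu$ is therefore nonnegative, with $Q_0(\{0\})=\alpha/\gamma$.

Apply Poisson summation to $p=\nu*\phi_1$. The zero frequency cancels the continuous part of $\nu$, leaving
$$p(t)=\frac{\gamma^{3/2}\lambda}2\,e^{-(1-\gamma)t^2/2}\sum_{j\ne0}e^{\mathrm ij\gamma Tt}\,e^{-\gamma j^2T^2/2}.$$
Consequently, for a constant $A_\gamma$,
$$|p(t)|+|p'(t)|\le A_\gamma\,\lambda T\alpha^{1/(2\gamma)}(1+|t|)e^{-(1-\gamma)t^2/2}.$$
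The density $q_1=q*\phi_1$ satisfies $|q_1'|\le\lambda q_1$, and $q_1\ge q/2$ for small $\alpha$. It follows that
$$\sup_t\frac{|p|}{q_1}\to0,\qquad\int\frac{p'^2}{q_1}=O(\lambda T^2\alpha^{1/\gamma})=o(\lambda^2).$$
Thus $Q_0(\mathbb R)\to1$ and $I(q_1+p)\le(1+o(1))\lambda^2$. After normalization, $Q_0$ still has mass at least $\alpha$ at zero. Hence $I_b\le(\gamma^{-6}+o(1))\alpha^2\Lambda/\pi^2$. Let $\gamma\uparrow1$ in both bounds.

(c) Let $\lambda_\pm$ be the slopes of $\ell$ at $\pm\infty$, and put $\bar\lambda^2=(\lambda_+^2+\lambda_-^2)/2>0$. The measure $\ell''$ is nonnegative with mass $\lambda_+-\lambda_-\le2\bar\lambda$. Therefore $0\le\ell_s''\le2\bar\lambda/\sqrt{2\pi s}$. Also $\ell_s''(t)\to0$ as $|t|\to\infty$, locally uniformly in $s>0$.

For the loss difference $D$, the heat equation gives
$$ED=\frac12\int_{\tau_q^2}^{\tau_p^2}E\,\ell_s''(\zeta)\,ds\le2r\theta\Big(\frac{2\alpha\bar\lambda}{\sqrt{2\pi(\sigma^2+v)}}+o(1)\Big).$$
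Given a positive or negative impulse, $D$ converges in $L^2$ to $2r\lambda_\pm g$, respectively. Thus $\mathrm{Var}\,D\ge4r^2b\bar\lambda^2-o(1)$. Remark 2 completes the proof. $\blacksquare$

### G. Proof of Theorem 4

(a) Let $c_*$ be a best candidate, and write $H_n$ for the function $H$ of $P_n$. By (4), $H_n'(s)$ and $H_n(s)$ have positive limits for each $s>0$.

*The centre.* If $\varepsilon_k\ge2\varepsilon$, then $H_n(\varepsilon_k)-H_n(\varepsilon_*)\ge H_n'(\varepsilon)\varepsilon_k/2$ and $\|c_k-c_*\|\le3\varepsilon_k/2$. By (5),
$$\Pr(\varepsilon_{k_0}\ge2\varepsilon)\le K\exp\big(-n_1H_n'(\varepsilon)^2/18\big)\to0.$$
So, with probability tending to one, $c_*$ is retained and $\mathcal C$ lies in the deterministic set $\mathcal C_0=\mathrm{conv}\{c_k:\|c_k-c_*\|\le2\rho\}$.

Symmetrization and the contraction inequality [22, Thm. 4.12], each costing a factor two, reduce the following supremum to that of a linear Gaussian process on $\mathcal C_0$. The latter is attained at a vertex. With $L$ computed from the first $n_1$ measurements,
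$$E\sup_{c\in\mathcal C_0}\Big|\frac{L(c)-L(c_*)}{n_1}-H_n(\|x-c\|)+H_n(\varepsilon_*)\Big|\le8\rho\sqrt{\frac{2\log 2K}{n_1}}\to0.$$

Let $x_0$ be the projection of $x$ onto $\mathcal C$, and $v_0=\|x-x_0\|^2$. Then $H_n(\|x-\bar x\|)\le H_n(\sqrt{v_0})+o_P(1)$. Convexity gives $H_n(s+\gamma)-H_n(s)\ge H_n(\gamma)$, so $\|x-\bar x\|=\sqrt{v_0}+o_P(1)$.

Hence there are numbers $\gamma_n\to0$ such that, with probability tending to one, $c_*$ is retained, $v_0\le\varepsilon^2$ and $|\|x-\bar x\|^2-v_0|\le\gamma_n$. It suffices to prove the claim conditionally on any sequence of such outcomes. Passing to a subsequence, we may assume $v_0\to v$. Lemma 2 then applies to the remaining $(1-o(1))n$ measurements.

*The selection.* From $\|\tilde x-c_{\hat k}\|\le\|\tilde x-c_*\|$ we get
$$\varepsilon_{\hat k}^2-\varepsilon_*^2\le2\langle\tilde x-x,\,c_{\hat k}-c_*\rangle.$$
By the projection inequality, every retained candidate satisfies $\|c_k-x_0\|^2\le\varepsilon_k^2-v_0$. Since $KF(-\sqrt{2\log K})\to0$, with probability tending to one
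$$\langle\Gamma,c_k-x_0\rangle\le\sqrt{2\log K}\,\|c_k-x_0\|\quad\text{for all }k.$$
Moreover, $\langle\Gamma,c_*-x_0\rangle=O_P(1)$ and $\kappa=o_P(\omega^{-1/2})$. Together these give
$$\varepsilon_{\hat k}^2-\varepsilon_*^2\le\sqrt{8/\omega}\,\Big(\sqrt{(\varepsilon_{\hat k}^2-v_0)V(v)}+o_P(1)(\varepsilon_{\hat k}+\varepsilon)\Big).$$
This first shows that $\varepsilon_{\hat k}^2\le\varepsilon^2+o_P(1)$. Substituting back, the bracket is at most $\sqrt{C_*}+o_P(1)$.

(b) Since $V$ is increasing, we can choose $v,r,h>0$ with $v+r^2<\varepsilon^2$, $h^2<V(v)$ and $r^2h^2>C$. Take unit vectors $u_1,\dots,u_K$ in an $n$-dimensional subspace $U$ whose pairwise inner products are uniformly $o(1)$. Normalized random sign vectors have this property with high probability, because $\log K=o(n)$.

Put $c_k=ru_k$, $\theta=h\sqrt{2/\omega}$ and $x=\theta u_j+w$. Here $j$ is uniform and $w$ comes from Lemma 3 with $W=U^\perp$. With probability tending to one, $\varepsilon_j\le\varepsilon$. Every other choice has regret $2r\theta(1-o(1))>\Delta(C)$. It therefore suffices to show that the reduced data identify $j$ with probability $o(1)$.

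Let $\Pi_j$ be their law, and let $\Pi_0$ be the law for $\theta=0$. Put $f=P*\phi_v$ and $\varphi=-\log f$. Then $E\varphi''(z)=E\varphi'(z)^2=1/V(v)$. Also $\varphi''\le1/v$, because $f(t)e^{t^2/(2v)}$ is log-convex. Under $\Pi_j$, with $g_i=\langle a_i,u_j\rangle$,
$$\log\frac{d\Pi_j}{d\Pi_0}=\theta\sum_ig_i\varphi'(z_i)+\theta^2\sum_ig_i^2\int_0^1(1-s)\varphi''(z_i+s\theta g_i)\,ds.$$
The first term is $O_P(\sqrt{\log K})$. In the second, bound $\varphi''$ by the bounded continuous function $\max(\varphi'',-A)$, apply Chebyshev's inequality, and let $A\to\infty$. The log likelihood ratio is thus at most $(h^2/V(v)+o_P(1))\log K$. For $h^2/V(v)<\gamma<1$,
$$\frac1K\sum_j\Pi_j(\hat k=j)\le o(1)+\frac{K^\gamma}K\sum_j\Pi_0(\hat k=j)\to0.$$
Choosing suitable realizations of $j$ and $w$ gives deterministic problems.

(c) Take $x=0$ and orthogonal candidates with $\varepsilon_1^2=\varepsilon^2$ and $\varepsilon_k^2=\varepsilon^2+\Delta(C)$ for $k\ge2$. Condition on the noise sequence. The CV errors $L_k$ for the loss $\ell$ are then independent, and the following statements hold for almost every noise sequence.

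Near $s=\varepsilon^2$, the function $\ell_s''=\ell'*\phi_s'$ is bounded and depends continuously on $s$ in the supremum norm. By the heat equation and the strong law,
$$EL_2-EL_1=(\beta/2+o(1))\,n\Delta(C)=(\beta\sqrt{2C}+o(1))\sqrt{n\log K}.$$
Also $L_1-EL_1=O_P(\sqrt n)$. The centred summands of $L_2$ are uniformly sub-Gaussian, and their average variance tends to $S$. A Taylor expansion of their cumulant generating functions gives
$$\frac1{\log K}\log E\exp\big(\lambda\,\omega^{-1/2}(L_2-EL_2)\big)\to\frac{\lambda^2S}2\quad\text{for every }\lambda\in\mathbb R.$$
By the Gärtner–Ellis theorem [23, Thm. 2.3.6], for $t>0$,
$$\Pr\big(L_2-EL_2<-t\sqrt{n\log K}\big)=K^{-t^2/(2S)+o(1)}.$$
Since $C<C_\ell$, we can choose $t>0$ with $\beta\sqrt{2C}<t<\sqrt{2S}$. With probability tending to one, some $k\ge2$ has such a deviation, and then $L_k<L_1$. The regret is $\Delta(C)$.

It remains to compare the constants. Let $B_v$ be a Brownian motion independent of $\eta$. Itô's formula gives
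$$\ell(\eta+B_{\varepsilon^2})-\ell_{\varepsilon^2}(\eta)=\int_0^{\varepsilon^2}\ell'_{\varepsilon^2-v}(\eta+B_v)\,dB_v.$$
For every $v<\varepsilon^2$ we have $E\ell''_{\varepsilon^2-v}(\eta+B_v)=\beta$. The Itô isometry and (7) yield
$$S=\int_0^{\varepsilon^2}E\,\ell'_{\varepsilon^2-v}(\eta+B_v)^2\,dv\ge\beta^2\int_0^{\varepsilon^2}V(v)\,dv.$$
Finally, Remark 1 gives, for every $v\in[0,\varepsilon^2]$,
$$\int_0^{\varepsilon^2}V\ge\frac{v^2}2+(\varepsilon^2-v)V(v)+\frac{(\varepsilon^2-v)^2}2\ge(\varepsilon^2-v)V(v)+\frac{\varepsilon^4}4.\qquad\blacksquare$$

## V. Conclusion

The ordering guarantee for $\ell_1$ CV holds at every sample size and for every noise law, but a better rule exists. Score CV attains the optimal ordering probability without knowing the noise. Its saving over convex Lipschitz losses grows without bound as impulses become frequent, even in the worst case over impulse laws.

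All results assume Gaussian sensing vectors independent of the noise, and Theorems 2–4 are asymptotic. The lower bounds over all rules require $N/n\to\infty$ and concern rules that use the training data only through the candidates. A finite-sample analysis of score CV remains open.

## References

[1] C. Gurjarpadhye, S. Bhatnagar, A. Rajwade, "Analyzing cross validation in compressed sensing with mixed Gaussian and impulse measurement noise with L1 errors," arXiv:2102.10165.

[2] P. Boufounos, M. Duarte, R. Baraniuk, "Sparse signal reconstruction from noisy compressive measurements using cross validation," *IEEE Workshop on Statistical Signal Processing*, 2007.

[3] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory* 55, 2009.

[4] J. Zhang, L. Chen, P. Boufounos, Y. Gu, "Cross validation in compressive sensing and its application of OMP-CV algorithm," arXiv:1602.06373.

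[5] G. Maillard, "Aggregated hold out for sparse linear regression with a robust loss function," arXiv:2002.11553.

[6] P. Bellec, Y. Shen, "Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning," arXiv:2107.05143.

[7] P. Bellec, T. Koriyama, "Error estimation and adaptive tuning for unregularized robust M-estimator," arXiv:2312.13257.

[8] T. d'Orsi, G. Novikov, D. Steurer, "Consistent regression when oblivious outliers overwhelm," arXiv:2009.14774.

[9] S. Compton, T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

[10] P. Bickel, "On adaptive estimation," *Ann. Statist.* 10, 1982.

[11] O. Feng, Y.-C. Kao, M. Xu, R. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688.

[12] C.-H. Zhang, S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B* 76, 2014.

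[13] G. Lecué, S. Mendelson, "Aggregation via empirical risk minimization," *Probab. Theory Relat. Fields* 145, 2009.

[14] C. Mallows, "Problem 78-4: Minimizing an integral," *SIAM Review* 20, 1978.

[15] I. Johnstone, "On minimax estimation of a sparse normal mean vector," *Ann. Statist.* 22, 1994.

[16] S. Kotekal, C. Gao, "Optimal estimation of the null distribution in large-scale inference," *IEEE Trans. Inf. Theory*, 2025.

[17] I. Diakonikolas, G. Iakovidis, D. Kane, S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130.

[18] P. Huber, *Robust Statistics*, Wiley, 1981.

[19] A. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control* 2, 1959.

[20] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces* I, 2001.

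[21] A. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[22] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[23] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
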